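# Exact Algebraic Counting of Distinct Decision Tree Classifiers Is Doubly Exponential in the Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic Decision Tree Counting (ADTC) aggregates the $n^{\Theta(2^\Delta)}$ decision trees of depth $\Delta$ on $n$ features in time $n^{O(\Delta)}$. It counts a classifier once for every tree that computes it, whereas predictive multiplicity concerns distinct classifiers. We prove that counting each classifier once brings the double exponential back.

Unconditionally, any dynamic program that does so with semiring operations needs $2^{2^{\Delta-O(\log\Delta)}}$ operations, already for $\Delta+1$ features. For general algorithms, counting the optimal classifiers is #P-complete on inputs where counting the optimal trees takes polynomial time. Over finite commutative semirings we obtain a dichotomy: the problem is singly exponential if $\kappa\cdot\mathbf 1=(\kappa+1)\cdot\mathbf 1$ for some $\kappa$, and is otherwise as hard as counting satisfying assignments modulo a prime. With many features, the circuit complexity of aggregating distinct prediction patterns is $n^{\Theta(2^\Delta)}$, the cost of exhaustive enumeration. The main tool compiles decomposable formulas into sets of optimal classifiers with a small additive loss in depth.

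## 1 Introduction

The *Rashomon set* of a learning problem is its set of near-optimal models. For decision trees it can be stored and counted by dynamic programming [9, 22]. Arimura [1] unified such computations as *Algebraic Decision Tree Counting* (ADTC). The algorithm EMT of [1] sums a weight over all trees of depth $\Delta$, in any commutative semiring, with $n^{O(\Delta)}$ operations.

These methods count syntax trees. Many trees compute the same classifier, and the excess is uneven. McTavish et al. [12] report a Rashomon set averaging 12,785 trees but 2,135 classifiers, and they show that the duplicates bias variable importance. Their remedy is to extract the trees and compare them, which is doubly exponential in the worst case.

One would prefer to remove duplicates inside the dynamic program, for example by generating only canonical trees. We show that no such rule can keep the dynamic program small. This paper makes four contributions.

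- **Compiling formulas into Rashomon sets.** In Sec. 3, we turn a formula on $2^k$ variables, with $h$ nested disjunctions and conjunctions that split along subcubes, into a dataset. Its optimal classifiers of depth $k+2h+O(\log(k+h))$ correspond one-to-one to the satisfying assignments (Theorem 1). The choices made at disjunctions affect only the order of queries, so the classifier does not record them.

- **Doubly exponential lower bounds.** In Sec. 4, we prove the unconditional bound for semiring circuits (Theorem 2). It also applies to AND/OR graphs holding one tree per optimal classifier. We then reduce #3SAT with $M$ clauses to depth $\log M+O(\log\log M)$ (Theorem 3). The relation of the framework to #P was raised in [1], and this settles it for classifiers on samples covering the whole cube.

- **A dichotomy over semirings.** In Sec. 4.4, we determine the finite commutative semirings over which duplicates can be removed at singly exponential cost (Theorem 4).

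- **Many features.** In Sec. 5, we show that the exponent of $n$ itself becomes exponential in $\Delta$. For prediction patterns on the sample, the circuit complexity is $n^{\Theta(2^\Delta)}$. Improving the time exponent $2^\Delta-1$ would beat exhaustive search for Orthogonal Vectors (Theorem 5). For classifiers compared on all inputs, we embed arbitrary constraint problems with $2^{\Delta-O(\log\Delta)}$ constraints (Theorem 6).

The circuit bounds use no complexity assumption. The bounds for general algorithms are stated as reductions.

### 1.1 Related work

**Distinct models in Rashomon sets.** Semenova et al. [20] measure a Rashomon set by its distinct prediction patterns. McTavish et al. [12, 13] identify and compress equivalent trees in a given collection. We know of no earlier doubly exponential lower bound for either notion of distinctness. Our bounds concern exact answers. For approximation, see the scheme of Meel and de Colnet [14] for decomposable circuits.

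**Decision tree depth.** The optimal depth of a truth table is computable in polynomial time [8]. Loff and Milovanov [10] prove $\mathrm{NC}^1$-hardness by encoding formula evaluation in the query game, and we share with them the idea of letting a query make an existential choice. For counting we need more: one free part of the table must serve every branch of the formula, and conjunctions must add no depth beyond the address bits. Viewing a tree of depth $n-1$ as a matching goes back to work on evasiveness [18].

**Algebraic model counting.** Sauerhoff's row-or-column function [19] separates decomposable circuits from deterministic ones [4]. Our Lemma 7 adapts this idea using the discrepancy method for monotone circuits [5, 17]. Beneš networks are a standard device in hardness proofs; see [6]. Eiter and Kiesel [7] classify the hardness of semiring sums through the multiples of $\mathbf 1$, as we do in Theorem 4.

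## 2 Preliminaries

### 2.1 Basic definitions

**Subcubes.** Logarithms are binary, and $[h]=\{1,\dots,h\}$. A *subcube* of $\{0,1\}^n$ fixes some coordinates and leaves the others *free*. An *edge* has one free coordinate, its *direction*. A *square* has two.

**Circuits.** A *semiring circuit* has binary gates $+$ and $\times$. Its inputs are variables or nonnegative real constants, and its size is its number of nodes. Suppose an algorithm handles weights only by adding and multiplying them and is correct over $\mathbb N$, as EMT is. Then it unrolls into such a circuit on each dataset. Its control flow may depend arbitrarily on the data.

The *generating polynomial* of $Z\subseteq\{0,1\}^N$ is $\sum_{z\in Z}\prod_{a} y_{a,z_a}$.

### 2.2 Trees and their classifiers

A *sample* $S$ is a multiset of $m$ points of $\{0,1\}^n$, each with a label in $\{0,1\}$. It is *complete* if every point of the cube occurs. Trees have binary leaf labels and do not repeat a feature on a path. We identify a leaf with the subcube of points reaching it. A *1-leaf* is a leaf labeled 1.

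A *classifier* is an equivalence class of trees of depth at most $\Delta$, under one of two relations.

1. *Predictive equivalence* [12]: the trees agree on all of $\{0,1\}^n$.
2. *Pattern equivalence* [20]: the trees agree on $S$.

The two relations coincide on complete samples. Our lower bounds in Secs. 3 and 4 use complete samples and therefore hold for both.

### 2.3 Our problem: algebraic counting of distinct classifiers

**Definition 1 (ADCC).** Let $R$ be a commutative semiring. *Algebraic Distinct Classifier Counting* takes $\Delta$, $S$, and weights $w(x,b)\in R$ for $x\in S$ and $b\in\{0,1\}$. It asks for

$$P_{S,\Delta}(w)=\sum_{\text{classifiers } g}\ \prod_{x\in S}w(x,g(x)).$$

The problem #DISTINCT takes $\Delta$, $S$ and $e$, and asks for the number of classifiers with at most $e$ errors on $S$.

Summing over trees instead gives ADTC with the weights used by EMT. The two sums agree when $\mathbf 1+\mathbf 1=\mathbf 1$. On a complete sample, EMT with memoization visits at most $3^n\le m^2$ subcubes. It therefore counts the trees with at most $e$ errors in polynomial time.

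## 3 Compiling Formulas into Rashomon Sets

We first characterize the possible sets of 1-leaves (Sec. 3.1). We then define the formulas and their datasets (Sec. 3.2), prove correctness (Sec. 3.3), and state the result (Sec. 3.4).

### 3.1 Deadlocks

**Definition 2 (Deadlock).** A *deadlock* is a family of at least two subcubes in which every coordinate fixed by all members has the same value in all members.

For a family of edges, this says that every coordinate that varies on their union is the direction of some member.

**Lemma 1.** *Let $\mathcal K$ be a family of subcubes, each fixing at most $\Delta$ coordinates. It is the set of 1-leaves of a tree of depth at most $\Delta$ if and only if it contains no deadlock.*

*Proof.* Given two or more leaves of a tree, their lowest common ancestor queries a coordinate that all of them fix, with both values occurring.

Conversely, build a tree from the root, keeping each member either inside the current subcube or disjoint from it.

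- If no member is inside, place a 0-leaf.
- If one member is inside, query its remaining fixed coordinates, with 0-leaves on the branches that leave it.
- If several are inside, query a coordinate that they all fix and on which they disagree.

Every internal node contains a member that fixes all coordinates queried at or above that node. Hence the depth is at most $\Delta$. ∎

### 3.2 Cube formulas and their datasets

We index Boolean variables $z_a$ by *cells* $a\in\{0,1\}^k$.

**Definition 3 (Cube formula).** A *cube formula* $\Phi$ is a rooted binary tree in which each node $v$ has a subcube $A_v\subseteq\{0,1\}^k$, its *scope*. The scope of the root is the whole cube.

- An OR node has children numbered 0 and 1, both with scope $A_v$.
- An AND node has two children, whose scopes are the halves of $A_v$ along one free coordinate.
- A leaf has a one-cell scope $\{a\}$ and a set $B_v\subseteq\{0,1\}$ of forbidden values. It is true if $z_a\notin B_v$.

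The *OR-depth* is the largest number of OR nodes on a path from the root.

Different branches may split the cube in different orders. Fix a formula of OR-depth at most $h$ and an integer $n$ with

$$n\ \ge\ k+2h+2\log n+8. \tag{1}$$

**Coordinates.** We divide the $n$ features into three kinds:

- $k$ *address* coordinates;
- *switches* $s_{\tau,0},s_{\tau,1}$ for each *level* $\tau=0,\dots,h$;
- *tag* coordinates, split into two sets $U,U'$ whose sizes differ by at most one.

A *type* is a level, an address coordinate, or a tag coordinate. There are at most $n$ types, and (1) gives $|U|,|U'|\ge\log n+2$. Hence there are injections $c,c'$ from pairs (type, bit) to the even-weight words in $\{0,1\}^U$ and $\{0,1\}^{U'}$.

For a cell $a$, a set $T$ of switches and a type $\theta$, define the point

$$p(a,T,\theta)=\bigl(a,\ \mathbf 1_T,\ c(\theta,b),\ c'(\theta,b)\bigr),\qquad b=(|a|+|T|)\bmod 2,$$

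where $|a|$ is the Hamming weight.

**Guards.** A *guard* is a pair $(A,T)$ of an address subcube and a set of switches. Suppose the path to $v$ passes $t$ OR nodes above $v$ and takes their children $b_1,\dots,b_t$. Put $W_v=\{s_{1,b_1},\dots,s_{t,b_t}\}$.

- An OR node $v$ has the guard $(A_v,\ W_v\cup\{s_{t+1,0},s_{t+1,1}\})$.
- A leaf $v$ has a guard $(A_v,\ W_v\cup\{s_{0,b}\})$ for each $b\in B_v$.

The purpose of $(A,T)$ is to prevent the cells of $A$ from using all switches of $T$ as edge directions.

**Pieces.** Each cell $a$ has the following *pieces*:

1. for each $j\in U$, the *$U$-edge* through $p(a,\emptyset,j)$ in direction $j$;
2. for each $\tau\in[h]$, the square through $p(a,\emptyset,\tau)$ with free coordinates $s_{\tau,0},s_{\tau,1}$;
3. the *value piece*, consisting of $p(a,\emptyset,0)$ and its neighbors $q_{a,0},q_{a,1}$ in directions $s_{0,0},s_{0,1}$.

For a guard $(A,T)$, let $a$ be the cell of $A$ whose free coordinates are all zero. The guard has the following pieces:

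4. for each $j$ that lies in $U'$ or is free in $A$, the edge through $p(a,T,j)$ in direction $j$.

The points $q_{a,b}$ are *optional*. A *completion* is a function $\{0,1\}^n\to\{0,1\}$ that is 0 outside the pieces and 1 on their non-optional points. For an assignment $z$, let $g_z$ be the completion with $g_z(q_{a,b})=1$ exactly when $z_a=b$.

### 3.3 Correctness

The first two lemmas hold for any set of guards.

**Lemma 2.** *Distinct pieces are at Hamming distance at least two.*

*Proof.* Suppose the base points have different pairs $(\theta,b)$. Then their tags differ in at least four coordinates, and each piece varies at most one tag coordinate.

Otherwise the pieces have the same type, so they vary the same coordinates. Their vectors $(a,\mathbf 1_T)$ are distinct and have the same parity, so they differ in at least two places. Neither place is varied by the pieces, since both vectors are zero in any such place. ∎

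**Lemma 3.** *Let $\mathcal K$ be a set of disjoint edges, each inside a piece. Every deadlock in $\mathcal K$ contains an edge with direction in $U$ and an edge with direction in $U'$.*

*Proof.* Suppose a deadlock has no direction in $U$. Then its members agree on $U$, so they have the same type, because $c$ is injective. The same holds for $U'$.

If this type is a coordinate, the members are parallel. If it is a level, no member has an address direction. The members then have the same address, lie in one piece, and are again parallel. But distinct parallel edges disagree on a coordinate that they all fix. ∎

**Lemma 4 (Soundness).** *A completion computed by a tree of depth at most $n-1$ equals $g_z$ for some $z$ satisfying $\Phi$.*

*Proof.* Extend the tree until every leaf has depth $n-1$. Its 1-leaves form a perfect matching of the points with value 1. By Lemmas 1 and 2, this matching has no deadlock and stays inside the pieces.

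A value piece must therefore have an even number of points with value 1. So the completion is $g_z$ for some $z$.

Let $e_{a,\tau}$ be the matching edge through $p(a,\emptyset,\tau)$, and write its direction as $s_{\tau,\chi(a,\tau)}$. Thus $\chi(a,0)=z_a$. Say that a guard $(A,T)$ *fires* if each switch in $T$ is the direction of some $e_{a,\tau}$ with $a\in A$.

No guard fires. Otherwise, take one such edge for each switch in $T$, all edges of the guard, and the $U$-edges of one cell in $A$. Their directions include $T$, all tag coordinates, and all free coordinates of $A$. The other switches are zero throughout, and the other address coordinates are constant. This is a deadlock.

Call a node $v$ *live* if $\chi(a,\tau)=b$ for all $a\in A_v$ and all $s_{\tau,b}\in W_v$. The root is live, and so are both children of a live AND node.

At a live OR node, the guard does not fire. Hence $\chi(\cdot,|W_v|+1)$ is constant on $A_v$, and one child is live. At a live leaf, no guard fires, so $z_a\notin B_v$. By induction from the leaves, every live node is true. ∎

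**Lemma 5 (Completeness).** *If $z$ satisfies $\Phi$, then $g_z$ has a tree of depth at most $n-1$.*

*Proof.* Choose a proof tree for $\Phi(z)$, keeping one true child at each OR node. For a cell $a$, let $\chi(a,\tau)$ be the child kept at the $\tau$-th OR node on the path to $a$. If there is no such node, let it be 0.

Match the square $(a,\tau)$ in direction $s_{\tau,\chi(a,\tau)}$. In every other piece, the points with value 1 form a single edge. By Lemma 1, it suffices to show that this matching has no deadlock.

Suppose $\mathcal D$ is a deadlock. By Lemma 3 it contains a $U$-edge, on which all switches are zero. Therefore:

$(*)$ If $\mathcal D$ contains an edge of the guard $(A,T)$, then every switch in $T$ is the direction of a member of $\mathcal D$.

Let $v$ be the deepest node of the proof tree whose scope contains the addresses of all points of $\mathcal D$. It is an AND node or a leaf. We select a guard edge of $\mathcal D$ as follows.

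- If $v$ splits on $j$, then $j$ varies on $\mathcal D$. Select an edge with direction $j$.
- If $v$ is a leaf, select an edge with direction in $U'$, using Lemma 3.

Let $(A_{v'},T)$ be the guard of this edge, belonging to the node $v'$. Its scope meets $A_v$.

On levels $1,\dots,|W_v|$, the cells of $A_v$ use only the switches in $W_v$. By $(*)$, the set $T$ contains no other switch of these levels.

Now compare the paths from the root to $v$ and to $v'$. They cannot separate at an AND node, because the two scopes meet. They cannot separate at an OR node, because $T$ would contain the wrong switch. Nor is $v'$ a proper ancestor of $v$, because $T$ would then contain both switches of one of these levels. Hence $v'$ is $v$ or a descendant of $v$.

If $v$ is an AND node, it has no guard, so $v'$ is a proper descendant. Then $j$ is fixed in $A_{v'}$, contradicting the choice of the edge.

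If $v$ is a leaf with scope $\{a\}$, then $v'=v$, and $T$ contains $s_{0,b}$ for some $b\in B_v$. By $(*)$, the value piece of $a$ is matched in this direction. So $z_a=b$, although $v$ is true. ∎

### 3.4 Putting it together

**Theorem 1 (Compilation).** *Let $\Phi$ be a cube formula on $2^k$ cells with OR-depth at most $h$. Let $n$ satisfy (1), and put $\Delta=n-1$. In time $2^{O(n)}$ one can construct a complete sample $S$ with the following properties.*

1. *Every classifier makes at least $2^{k+1}$ errors.*
2. *The classifiers with exactly $2^{k+1}$ errors are the $g_z$ with $\Phi(z)$ true.*
3. *Substituting variables and the constants $0,1$ into $P_{S,\Delta}$ gives the generating polynomial of the satisfying assignments of $\Phi$.*

*Proof.* Include each non-optional point of the cube once, labeled with its prescribed value. Include each optional point twice, with opposite labels. The optional points contribute exactly $2^{k+1}$ errors, so Lemmas 4 and 5 give the first two claims.

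For the third, give each non-optional point weight 1 for its prescribed value and weight 0 for the other value. Put $w(q_{a,b},1)=y_{a,b}$ on one copy of $q_{a,b}$, and set all remaining weights to 1. ∎

## 4 Doubly Exponential Lower Bounds

We apply Theorem 1 to a disjunction of two formulas that split the cells in different orders. Each formula alone is easy to count. The difficulty lies in their overlap.

### 4.1 A network with two splitting orders

For $d\ge2$, let $d'=\lceil\log d\rceil$. The graph $G_d$ is a variant of the cube-connected cycles [16]. Its vertices are the pairs $(\ell,x)\in[2^{d'}]\times\{0,1\}^d$, encoded with $d'+d$ bits. It has two sets of edges.

- $E_0$ joins $(\ell,x)$ to the vertex obtained by flipping bit $\min(\ell,d)$ of $x$.
- $E_1$ joins $(\ell,x)$ to $(\ell+1,x)$.

The maximum degree is at most three. The components of $E_1$ are called *columns*.

We use two recursive ways of halving the vertex set.

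- Scheme 0 splits on $\ell$ and then on $x$, taking bit $\min(\ell,d)$ last.
- Scheme 1 splits on $x$ and then halves the range of $\ell$ repeatedly.

Each split of scheme $i$ cuts at most one $E_i$-edge inside its scope. Only the last $d'$ splits on a path cut any such edge.

Beneš's theorem [2] routes any permutation of $\{0,1\}^d$ by optional flips of the bits $1,\dots,d,d,\dots,1$, with all routes at distinct points at every stage. Consequently:

(R) For every permutation $\pi$, there are walks in $G_d$ from $(1,x)$ to $(1,\pi(x))$, for all $x$, that together visit each vertex at most four times. They can be found in time $2^{O(d)}$.

**Lemma 6.**

1. *Every partition of $G_d$ with at least a third of the vertices on each side cuts at least $2^d/16$ edges.*
2. *Consider a constraint problem with at most $2^d$ constraints of arity at most three, over a domain of size $D\ge2$, in which every variable occurs. In time polynomial in $2^d$ and $D$, it can be converted into a problem with the same number of solutions, with variables on the vertices of $G_d$, constraints on the edges, and domain size $D^{O(1)}$.*

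*Proof.* (1) We are done if at least $2^d/12$ columns are split. Otherwise each side contains at least $2^d/4$ whole columns. Use (R) to route $2^d/4$ walks from one side to the other. Each cut edge serves at most four of them.

(2) Place the constraints at distinct vertices $(1,x)$, each with private copies of its variables. Join the copies of each variable in a directed cycle of demands. Each vertex sends and receives at most three demands. By König's edge-coloring theorem, the demands split into three partial permutations.

Route these by (R). Put a new copy of the variable at each step of a walk, and require consecutive copies to be equal. Each vertex holds $O(1)$ copies, and we take their tuple as its value. Conditions on a single vertex are added to the constraints on its edges. ∎

### 4.2 Semiring circuits

Let $G$ be a graph on $N$ vertices with maximum degree at most three and edge set $E_0\uplus E_1$. For each $i$, suppose the vertices are divided into an even number $J$ of equal *$i$-groups*, with every $E_i$-edge inside an $i$-group. For a vertex set $X$, put

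$$Q_{i,X}(z)=\sum_{ab\in E_i,\ a,b\in X}z_az_b \bmod 2 .$$

Define $Z_i=\{z\in\{0,1\}^N: Q_{i,X}(z)=0\text{ for every $i$-group }X\}$.

**Lemma 7.** *Suppose every partition with at least $N/3$ vertices on each side cuts at least $B$ edges. Then every semiring circuit for the generating polynomial of $Z_0\cup Z_1$ has size at least $2^{B/26-4J}-2$.*

*Proof.* Call a function $\alpha(z|_X)\,\beta(z|_{\overline X})$ a *rectangle* if $\alpha,\beta$ take values in $[0,1]$ and $N/3\le|X|\le2N/3$.

We first recall the standard decomposition [17]: a circuit of size $s$ expresses $\mathbf 1_{Z_0\cup Z_1}$ as a sum of at most $s$ rectangles. Remove the gates that compute zero or do not reach the output. As nothing cancels, all monomials of a gate involve the same set of vertices, each once.

Descend from the output, always to the child with the larger set, until the set has size between $N/3$ and $2N/3$. The output is linear in this gate, since a square would repeat a vertex. It thus equals the polynomial of the gate times a polynomial on the remaining vertices, plus the output obtained by setting the gate to zero. The coefficients of the product are at most one, so after scaling it is a rectangle. Repeat on the smaller circuit.

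Next, let $\psi(z)=(-1)^{\sum_{ab\in E_0\cup E_1}z_az_b}$. The edges crossing the partition of a rectangle contain an induced matching of size at least $B/13$, because a chosen edge excludes at most twelve others. The crossing adjacency matrix therefore has rank at least $B/13$ over $\mathbb F_2$.

A bilinear form of rank $\rho$ has correlation at most $2^{-\rho/2}$ with any product of two $[-1,1]$-valued functions of its arguments (Lindsey's lemma). So, for uniform $z$,

$$|\mathbb E[\psi\cdot\alpha\beta]|\le2^{-B/26}.$$

Each $\mathbf 1_{Z_i}$ is itself a rectangle. Since $\mathbf 1_{Z_0\cap Z_1}=\mathbf 1_{Z_0}+\mathbf 1_{Z_1}-\mathbf 1_{Z_0\cup Z_1}$ and $\psi=1$ on the intersection,

$$\Pr[z\in Z_0\cap Z_1]\le(s+2)\,2^{-B/26}.$$

Finally, the indicator of the intersection is $\prod_{i,X}(1+Q_{i,X})$ over $\mathbb F_2$. It has degree at most $4J$ and is nonzero at $z=0$. By the minimum distance of Reed–Muller codes, it is nonzero with probability at least $2^{-4J}$. ∎

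**Theorem 2 (Circuit complexity of ADCC).** *Let $S$ be a complete sample on $n=\Delta+1$ features. Every semiring circuit for $P_{S,\Delta}$ has size $2^{\Omega(2^\Delta/\Delta^{16})}$.*

*Proof.* Let $n$ be large and put $d=n-\lceil16\log n\rceil$. In $G_d$, take as $i$-groups the scopes of dimension $2d'$ in scheme $i$. Then $J=2^{d-d'}$, and we may take $B=2^d/16$. Lemma 7 gives the lower bound $2^{\Omega(2^d)}$ for $Z_0\cup Z_1$.

We express this set by a cube formula. The root is an OR node choosing $i$. AND nodes then follow scheme $i$ down to the groups. From there, each node carries a required value of $Q_{i,A_v}$, initially zero.

Before each further split, three levels of OR nodes guess the value of the form on the first half and the values at the ends of the cut edge, if there is one. These guesses determine the required value on the second half. A leaf forbids both values if its required value is one. Otherwise it forbids the values that contradict a guess.

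This formula has $k=d+d'$ and $h=1+6d'$, so (1) holds for large $n$. Apply Theorem 1(3). The substitution works for every complete sample, since surplus copies of a point can be given weight 1. ∎

On the same input, the sum over trees has circuits of size $2^{O(\Delta)}m$. There are at most $2^{2^{\Delta+1}}$ classifiers, so the bound is optimal up to a factor $\Delta^{O(1)}$ in the exponent.

An *AND/OR graph*, as used to store Rashomon sets [9], is an acyclic grammar with rules $X\to b$ for leaves and $X\to\langle f,X_1,X_0\rangle$ for splits.

**Corollary 1.** *There are samples of size $O(2^\Delta)$ for which any AND/OR graph that derives only optimal trees, with exactly one derivation per optimal classifier, has size $2^{\Omega(2^\Delta/\Delta^{16})}$.*

*Proof.* Use the sample of Theorem 1 for the formula above. Pair each nonterminal with the subcube in which it is used, and replace each leaf by the product of its weights. This yields a circuit that is larger by a factor $2^{O(n)}$. The substitution in Theorem 1 turns it into a circuit for $Z_0\cup Z_1$. ∎

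### 4.3 General algorithms

**Theorem 3 (Complexity of #DISTINCT).** *On complete samples, #DISTINCT is #P-complete. More precisely, #3SAT with $M$ clauses reduces in polynomial time, with one query, to a complete sample with*

$$\Delta=n-1=\log M+O(\log\log M).$$

*Proof.* For membership, guess a truth table and count its errors. Check its depth by dynamic programming over the $3^n$ subcubes.

For hardness, discard unused variables and apply Lemma 6(2) with $d=\max(2,\lceil\log M\rceil)$. Encode each vertex value by a constant number of cells, using $O(1)$ further address bits.

Let $Z_i$ be the set of encodings that satisfy the constraints on $E_i$. Both edge sets are forests, so $|Z_0|$ and $|Z_1|$ are computable in polynomial time.

A cube formula for $Z_0\cup Z_1$ first chooses $i$. It then follows scheme $i$ and finally splits on the further address bits. Before a split cuts an $E_i$-edge, it guesses the values of both ends. The leaves enforce the guesses, and they forbid both values if a guessed pair violates its constraint.

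This formula has $k=d+O(\log d)$ and $h=O(\log d)$. By Theorem 1, one query returns $|Z_0\cup Z_1|$. The number of solutions is $|Z_0|+|Z_1|-|Z_0\cup Z_1|$. ∎

In particular, an algorithm with time $2^{O(2^{(1-\varepsilon)\Delta})}$ on these samples, for some $0<\varepsilon<1$, would solve #3SAT in time $2^{O(M^{1-\varepsilon/2})}$. Such a saving is excluded already by the weak form of the counting exponential time hypothesis studied in [15].

### 4.4 A dichotomy over finite semirings

Write $\kappa\cdot\mathbf 1$ for the sum of $\kappa$ copies of $\mathbf 1$.

**Theorem 4 (Dichotomy).** *Fix a finite commutative semiring $R$ and either notion of equivalence.*

1. *Suppose $\kappa\cdot\mathbf 1=(\kappa+1)\cdot\mathbf 1$ for some $\kappa\ge1$. Then ADCC is solvable in time $n^\Delta\,\mathrm{poly}(2^\Delta,n,m)$. On complete samples it is solvable in polynomial time.*
2. *Otherwise, there is a prime $p$ such that #3SAT modulo $p$ reduces to ADCC, with weights in $\{\mathbf 0,\mathbf 1\}$ and the parameters of Theorem 3.*

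*Proof.* (1) Follow the recursion of EMT over subcubes and remaining depths. For a subproblem and $r\in R$, let $N_r$ be the number of its classifiers with weight $r$. We maintain $\min(N_r,\kappa)$ pairwise inequivalent trees of that weight.

To compute these lists, start with the two leaves. For every feature, join all pairs of trees stored for the two halves. Discard equivalent trees and keep at most $\kappa$ of each weight. Equivalence is tested on $S$, or by checking all pairs of intersecting leaves.

For correctness, fix a feature and a weight for each half. Distinct pairs of classifiers on the halves give distinct classifiers. Hence the stored pairs produce either all classifiers of this form or at least $\kappa$ of them. The same alternative then holds for the union over all choices.

At the root, output $\sum_r\min(N_r,\kappa)\cdot r$. This is correct because $\kappa\cdot r=(\kappa+1)\cdot r$. There are $O((2n)^\Delta)$ recursive calls, and at most $3^n$ with memoization.

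(2) The sequence $j\cdot\mathbf 1$ is eventually periodic, and its least period is at least two. Let $p$ be a prime divisor of that period. Then $j\cdot\mathbf 1=j'\cdot\mathbf 1$ implies $j\equiv j'\pmod p$.

In the reduction of Theorem 3, use the substitution of Theorem 1 with all variables equal to $\mathbf 1$. The answer is $|Z_0\cup Z_1|\cdot\mathbf 1$, which determines the number of solutions modulo $p$. ∎

In the second case, time $n^{O(\Delta)}\mathrm{poly}(m)$ would place NP in randomized quasi-polynomial time, by isolation [21].

## 5 Extensions

The samples above have few features. We now consider the regime emphasized in [1], where the depth is small and $n$ is large. Here the two notions of equivalence need different constructions.

### 5.1 Many features under pattern equivalence

Let $K=2^\Delta-1$, and let $v$ range over the internal nodes of the complete binary tree of depth $\Delta$.

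**Lemma 8.** *For each color $c\in[C]$, let $(X_{c,v})_v$ partition $[N]$, with empty blocks allowed, and let $Z_{c,v}\subseteq\{0,1\}^{X_{c,v}}$. There is a sample with $n=\sum_{c,v}|Z_{c,v}|$ features and $m\le2^K+KC+2N$ points whose patterns with at most $N$ errors correspond one-to-one to*

$$Z=\bigcup_c\prod_vZ_{c,v}.$$

*The generating polynomial of $Z$ is obtained from $P_{S,\Delta}$ by substitution.*

*Proof.* Create a feature $(v,c,u)$ for each $u\in Z_{c,v}$, and say that it *belongs to* $v$. For $\xi\in\{0,1\}^K$, put $F_v=\xi_v$ at the bottom nodes and

$$F_v=\xi_vF_{v1}+(1-\xi_v)F_{v0}$$

at the other nodes, where $v0,v1$ are the children of $v$. The sample has three kinds of points. Unspecified feature values are zero.

*Anchors.* For each $\xi$, include a point where all features belonging to $v$ equal $\xi_v$. Label it $F_{\mathrm{root}}(\xi)$.

The degree of $F_v$ is the number of levels in its subtree. Fixing a variable other than $\xi_v$ does not lower this degree, since the children use disjoint variables and one of them is untouched. A tree of depth $\delta$ computes a polynomial of degree at most $\delta$. By induction from the root, a tree that is correct on the anchors queries at each position $v$ a feature belonging to $v$, and outputs the last bit read.

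*Links.* For each color $c$ and each node $v'$ with parent $v$, include a point labeled 1 with the following values.

- Features of proper ancestors of $v$ lead toward $v$.
- A feature of $v$ leads to $v'$ exactly if its color is $c$.
- A feature of $v'$ equals 1 exactly if its color is $c$.
- Features in the $b$-subtree of $v'$ equal $b$.
- Features in the subtree rooted at the sibling of $v'$ equal 1.

The tree errs on this point exactly when $v$ has color $c$ and $v'$ does not. So the links force a common color.

*Probes.* For each $a\in[N]$, include one point twice, with opposite labels. For each color $c$, let $v$ be the node with $a\in X_{c,v}$. The feature $(v,c,u)$ takes the value $u_a$. Features of color $c$ at proper ancestors lead toward $v$, and those in the $b$-subtree of $v$ equal $b$.

The probes always contribute $N$ errors. A tree with no further error chooses one color $c$ and one word in each $Z_{c,v}$. Its predictions on the probes spell out exactly these words. The substitution fixes the values on anchors and links, and gives one copy of probe $a$ the weights $y_{a,0},y_{a,1}$. ∎

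In *$K$-Orthogonal Vectors*, we are given $K$ lists of $\nu$ vectors in $\{0,1\}^C$. We count the ways to choose one vector per list so that no coordinate is 1 in all of them.

**Theorem 5 (Pattern equivalence).** *Let $\Delta\ge2$.*

1. *There is an absolute constant $c_0$ such that, for all $n\ge c_04^\Delta$, some sample with $n$ features requires semiring circuits of size $n^{\Omega(2^\Delta)}$ for $P_{S,\Delta}$.*
2. *For fixed $\Delta$, #DISTINCT is solvable in time $O(n^Km)$. An algorithm with time $n^{K-\varepsilon}m^{O(1)}$, for some $0<\varepsilon<1$, would solve $K$-Orthogonal Vectors in time $\nu^{K-\varepsilon}(C+\log\nu)^{O(1)}$.*

*Proof.* (1) Let $J=2^{\Delta-1}$, and let $\gamma$ be the largest multiple of six with $2^{\Delta+\gamma+1}\le n$. For large $c_0$ we have $\gamma\ge\frac12\log n$. Put $N=J\gamma$.

Take a cubic expander on $N/3$ vertices [3] and replace each vertex by a triangle. Let $E_0$ consist of the triangle edges and $E_1$ of the original edges. Consider a partition with at least $N/3$ vertices on each side. Either it splits at least $N/36$ triangles, or each side contains at least $N/12$ whole triangles. In both cases it cuts $\Omega(N)$ edges.

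For each $i$, pack the components of $E_i$ into $J$ groups of size $\gamma$. Lemma 7 gives the bound $2^{\Omega(J\gamma)}=n^{\Omega(2^\Delta)}$ for $Z_0\cup Z_1$.

Apply Lemma 8 with two colors. Assign the groups to the $J$ bottom nodes and empty blocks to the other nodes. This uses at most $2^{\Delta+\gamma+1}$ features. Duplicating features to reach $n$ changes no pattern.

(2) For the upper bound, list the $O(n^K)$ trees and insert their patterns into a trie.

For the reduction, assign one list to each node $v$. Let $X_{c,v}$, independently of $c$, consist of $\lceil\log\nu\rceil$ bits naming a vector of that list. Let $Z_{c,v}$ contain the names of the vectors with 1 in coordinate $c$. The required count is $\nu^K-|Z|$. Lemma 8 gives $n\le KC\nu$ and $m=O(C+\log\nu)$. ∎

At depth five, the value used in the experiments of [1], the exponent of $n$ thus rises from 5 for trees to 31 for patterns, unless exhaustive search for 31-Orthogonal Vectors can be beaten.

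### 5.2 Many features under predictive equivalence

Lemma 8 hides the color by using features that differ outside the sample. Predictive equivalence detects this. We therefore return to the pieces of Sec. 3 and let a shared feature break a deadlock.

**Theorem 6 (Predictive equivalence).** *Counting the solutions of $M\ge4$ binary constraints over a domain of size $D\ge2$ reduces, with one query and in time $D^{O(\log^2M)}$, to #DISTINCT under predictive equivalence with $e=0$ and $\Delta=\log M+O(\log\log M)$.*

*Proof.* Discard unused variables and move the problem to $G_d$ by Lemma 6(2), with $d=\lceil\log M\rceil$. In this proof, the *$i$-groups* are the components of $E_i$. They are scopes of scheme $i$.

A *label* of an $i$-group is an assignment to its vertices that satisfies its $E_i$-constraints. Let $L_i$ consist of all labels of all $i$-groups, together with a symbol $\bot$. Then $|L_i|=D^{O(d)}$.

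*Construction.* Take the pieces of Sec. 3.2 with the vertices of $G_d$ as cells and $h=1$, omitting the value pieces. They lie in a cube with $n_0=d+O(\log d)$ *control* coordinates. Use the *top guard* $(\{0,1\}^k,\{s_{1,0},s_{1,1}\})$ and a guard $(A,\{s_{1,i}\})$ for every $i$-group $A$.

Each point $x$ of a piece has a sign $\sigma_x$ and a set $R_x\subseteq L_0\times L_1$.

- On the pieces of cell $a$, the sign is 1. The set $R_x$ contains the pairs of labels of the two groups through $a$ that agree at $a$.
- On the guard of an $i$-group $A$, the sign is 0. The pairs in $R_x$ have a label of $A$ in entry $i$ and $\bot$ in the other entry.
- On the top guard, the sign is 0 and $R_x=\{(\bot,\bot)\}$.

If some $R_x$ is empty, there is no solution. Otherwise add a *label feature* $u_{i,\lambda}$ for each $i$ and each $\lambda\in L_i$, and set $\Delta=n_0+1$.

Consider the points $(x,u)$ where $u$ is within distance $\Delta$ of a constant vector. Include such a point with label 0 if $x$ lies in no piece, or if no $(\lambda_0,\lambda_1)\in R_x$ satisfies $u_{0,\lambda_0}=u_{1,\lambda_1}=\sigma_x$. Include it with label 1 if $x$ lies in a piece and $u\equiv\sigma_x$. Omit the others. The sample has size $D^{O(d^2)}$.

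*Classifiers without errors.* Consider a 1-leaf of a tree without errors, and a point $x$ in its control part. Setting the free label features to a constant shows that $x$ lies in a piece. Setting them to $1-\sigma_x$ shows that the leaf fixes both features of some pair in $R_x$ to $\sigma_x$.

Hence the control part has dimension at least one, and by Lemma 2 it lies inside one piece. If it is an edge, the leaf fixes no other label feature. The points labeled 1 ensure that every point of every piece is covered by a 1-leaf.

Take 1-leaves over all edges of the top guard and over the $U$-edges of one cell. No address coordinate, tag coordinate, or label feature is fixed by all of them. If $s_{1,0}$ were free in some 1-leaf and $s_{1,1}$ in some 1-leaf, adding those leaves would create a deadlock.

So, for some $i$, all control parts are edges of the matching $\mathcal K_i$ that matches every square in direction $s_{1,i}$. Two 1-leaves over the same $x$ would meet at $u\equiv\sigma_x$. The classifier is therefore described by a map $x\mapsto\lambda(x)\in R_x$ that is constant on the edges of $\mathcal K_i$. Distinct maps describe distinct classifiers.

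For an $i$-group $A$, let $\mathcal D_A$ consist of the leaves over the following edges: the edges of its guard, the $U$-edges of its cells, and the edges of $\mathcal K_i$ through $p(a,\emptyset,1)$ for $a\in A$. Their control parts form a deadlock, as in Lemma 4. Hence they all fix a common label feature. Entry $1-i$ is $\bot$ on the guard but not on the cells, so entry $i$ of $\lambda$ is constant on $\mathcal D_A$.

Let $\Lambda_i$ be the set of maps that are constant on the edges of $\mathcal K_i$ and have entry $i$ constant on every $\mathcal D_A$. We have shown that every classifier without errors comes from $\Lambda_0\cup\Lambda_1$.

*Converse.* A map in $\Lambda_i$ defines subcubes that each fix $\Delta$ coordinates and whose union makes no errors. Suppose they contain a deadlock $\mathcal D$.

By Lemma 3, $\mathcal D$ includes a $U$-edge and a guard edge. The switch $s_{1,1-i}$ is fixed by all members and is zero on the $U$-edge, so it is zero throughout. Thus all guard edges in $\mathcal D$ belong to $i$-groups, and all square edges in $\mathcal D$ pass through their base points.

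Each member now lies within one $i$-group. If several groups occurred, the first split of scheme $i$ separating them would contradict the deadlock. Hence $\mathcal D\subseteq\mathcal D_A$ for one group $A$. But the common label feature of $\mathcal D_A$ equals 1 on the $U$-edge and 0 on the guard edge, a contradiction. Lemma 1 supplies the tree.

*Counting.* The query returns $|\Lambda_0\cup\Lambda_1|$. Each $|\Lambda_i|$ is computable within the time bound: the groups are independent, and so are the edges of $\mathcal D_A$ once their common entry is chosen.

A map in $\Lambda_0\cap\Lambda_1$ is constant on each piece. It amounts to one label for every group, with the two labels at each cell agreeing. These are exactly the solutions, so their number is $|\Lambda_0|+|\Lambda_1|-|\Lambda_0\cup\Lambda_1|$. ∎

Consequently, time $f(\Delta)(n+m)^{O(\Delta)}$, for any function $f$, would count $t$-cliques in $\nu$-vertex graphs in time $f'(t)\,\nu^{O(\log^3t)}$. Even the exponent $2^{(1-\varepsilon)\Delta}$ would solve every binary problem with $M$ constraints with exponent $O(M^{1-\varepsilon/2})$. This is far below the conditional lower bound $\Omega(M/\log M)$ of Marx [11].

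## 6 Conclusion

The singly exponential cost of ADTC depends on counting trees. When each classifier is to be counted once, semiring dynamic programs become doubly exponential, exact counting becomes #P-complete on truth tables, and the tractable finite semirings are those that stop counting at a threshold.

Three questions remain. The first is whether the factor $\Delta^{16}$ in Theorem 2 can be removed. The second is whether Theorem 6 has an unconditional counterpart for circuits, as Theorem 5 does. The third is which properties of real datasets keep duplicate-free representations small, since our samples are worst-case constructions.
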